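# Two Confidants Suffice: The Price of Limited Trust in Load Forwarding for Federated Edge Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load forwarding shortens federated training by letting a slow edge server pass raw samples to a faster one. Every recipient must be trusted, and a disclosure cannot be undone. We ask how many recipients, or *confidants*, each dataset needs for training to be nearly as fast as under unrestricted sharing. Server speeds may differ by a factor $\rho$ and may change arbitrarily over time. For smooth strongly convex learning at high accuracy, we show that the minimax slowdown is exactly the value of an online allocation game, and we analyze this game. With $d$ confidants fixed before training, the slowdown is $\Theta(1+\rho/(d+1))$. With confidants chosen online by the best deterministic rule, it is $(1+o(1))(1+\rho/(4(d+1)^2))$. With a randomized online rule, the optimal slowdown for one confidant is $\frac14\ln\rho+O(\ln\ln\rho)$. Two confidants give a slowdown below $4.73$ for every $\rho$ and every network size, and below $1.64$ in large networks. A bounded slowdown therefore takes $\Theta(\rho)$, $\Theta(\sqrt\rho)$, or exactly two confidants, depending on how they are chosen.

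## 1 Introduction

Time-sensitive applications need models trained quickly from data that arrive at many edge servers. In a federated edge intelligence (FEI) system, each server normally processes only its own data. When a slow server holds data that no other server has, waiting for it delays training and dropping it biases the model.

Xiao et al. [1] address this problem with *load forwarding*, in which a fast server computes on samples received from a slow one. Because showing those samples to several servers is a security risk, they confine forwarding to trusted pairs. This restriction raises a question that, to our knowledge, has not been studied:

*How much training time is lost if each dataset may be shown to at most $d$ other servers during the whole run?*

The two extremes are understood. Without sharing, the optimal time at high accuracy is governed by the harmonic mean of the server speeds. With unrestricted sharing, it is governed by their arithmetic mean [2], [3]. If speeds differ by a factor $\rho$, these means can differ by about $\rho/4$. Tyurin [4] recently showed that first- and second-order similarity of the local objectives does not close this gap.

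The difficulty between the extremes is that speeds change while disclosures are permanent. A confidant may slow down just after it is chosen, and replacing it uses up another disclosure. We call the worst-case ratio between the optimal training times with limited and with unrestricted sharing the *price* of the limitation. Table 1 lists the prices that we obtain.

**Table 1. Prices for speed ratio $\rho$.**

| Speeds | Confidants of each dataset | Price |
|---|---|---|
| constant | disjoint pairs, optimally matched | $(\rho+3)^2/(8(\rho+1))$ |
| constant | one, not necessarily mutual | $1$ |
| varying | $d$, fixed in advance | $\Theta(1+\rho/(d+1))$ |
| varying | $d$, online, deterministic | $(1+o(1))(1+\rho/(4(d+1)^2))$ |
| varying | one, online, randomized | $\frac14\ln\rho+O(\ln\ln\rho)$ |
| varying | $d\ge2$, online, randomized | below $4.73$, and $1+O(e^{-d/48})$ |

Our contributions are the following.

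1. **An exact reduction.** The leading constant of the minimax training time is determined by an allocation game. Our lower bounds therefore cover all learning algorithms that obey the disclosure rule.
2. **Limits of fixed and deterministic trust.** We find the exact price of pairs, the order of the price of advance contracts, and the asymptotically exact price of deterministic online choice.
3. **A threshold at two confidants.** Our main result is that one confidant has an unbounded price, which we determine with its leading constant, while two have a price bounded independently of $\rho$.

Section 2 reviews earlier work, and Section 3 gives the model and the reduction. Sections 4 and 5 treat constant and time-varying speeds. Section 6 evaluates the bounds, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**Time-optimal stochastic optimization:** Rennala SGD and Malenia SGD attain the optimal time complexities with common and with separate data, respectively, for fixed [2] and time-varying [3] speeds. The sum of reciprocal sample counts that we use as a cost is the variance formula of Malenia SGD. Tyurin [4] closes the gap between the two settings under strong interpolation and local Polyak–Łojasiewicz conditions. We close it in the leading term through two disclosures per dataset, without any assumption relating the datasets.

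**Offloading and replication:** Besides [1], Aergia [5] moves training work from slow clients to fast ones. Gradient coding replicates data before training [6], and later schemes also use the partial work of slow servers [7]. Theorem 3 bounds what any advance placement of raw data can achieve in our model. Its upper bound uses the cyclic placement of [6] in a random order. Cryptographic sharing [8] is outside our model.

**Allocation under uncertainty:** The closest scheduling work is that of Awerbuch, Azar, Fiat, and Leighton [9]. They use randomization to commit jobs to workstations of unknown future availability, with losses logarithmic in the number of workstations. Our benchmark is an equal share of the total capacity, and our cost is sensitive to rare starvation of a dataset. The advantage of a second confidant recalls the power of two choices [10], although our rule compares no loads.

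We also borrow the alias construction [11], [12], the reassignment of processors to unfinished tasks used for Write-All [13], least-attained-service scheduling [14], and anchored variance reduction [15], [16].

## 3 System Model

### 3.1 FEI Model

There are $K\ge2$ edge servers and a coordinator. Server $k$ owns a stream of independent samples from a distribution $\mathcal D_k$, called dataset $k$. The goal is to minimize

$$F(w)=\frac1K\sum_{k=1}^K F_k(w),\qquad F_k(w)=\mathbb E_{x\sim\mathcal D_k}\,l_k(w;x).$$

Fix $L\ge\mu>0$ and $\sigma>0$. An *instance* may have any dimension and satisfies three conditions.

- Each $F_k$ is $\mu$-strongly convex, and each $\nabla l_k(\cdot;x)$ is $L$-Lipschitz.
- At every $w$, the gradient $\nabla l_k(w;x)$ has mean $\nabla F_k(w)$ and variance at most $\sigma^2$.
- The minimizer $w^*$ of $F$ satisfies $\|w^*\|\le1$.

Samples are accessed through gradient evaluations and may be reused. Each evaluation takes one unit of work on one server. Servers may divide their capacity among evaluations.

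A *speed profile* is a right-continuous step function $s:[0,1]\to(0,\infty)^K$ satisfying

$$\sum_i s_i(t)=K,\qquad s_i(t)\le\rho\, s_j(t)\quad\text{for all }i,j,t.$$

In a run with known deadline $N$, server $i$ has speed $s_i(t)$ at time $Nt$. The first condition fixes the unit of time. If the total speed varies, time is measured by cumulative total capacity.

Write $W_i=\int_0^1s_i(t)\,dt$. Then $\sum_iW_i=K$, and both $s_i(t)$ and $W_i$ lie in $[1/\rho,\rho]$. The profile is fixed independently of the samples and of the coordinator's random choices.

### 3.2 Problem Formulation

**Definition 1.** A *policy* observes the speeds up to the present time and may use random bits. It names confidants for each dataset irrevocably. It also sets rates $r_{ki}(t)\ge0$ with $\sum_kr_{ki}(t)\le s_i(t)$, where $r_{ki}(t)>0$ only if $i=k$ or $i$ has been named a confidant of $k$. Its *allocations* and *cost* are

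$$n_k=\sum_i\int_0^1r_{ki}(t)\,dt,\qquad C=\frac1K\sum_k\frac1{n_k}.$$

We consider three classes of policies with at most $d$ confidants per dataset. The class **on** contains all of them. The class **det** contains those that use no random bits. The class **pre** contains those that name all confidants, possibly at random, before observing any speed.

**Definition 2.** The *price* of a class is $\inf_{\text{policy}}\sup_s\mathbb E\,C$. We denote the three prices by $P^{\rm on}_d(\rho,K)$, $P^{\rm det}_d(\rho,K)$, and $P^{\rm pre}_d(\rho,K)$. Omitting $K$ means taking the supremum over $K$.

Since $1/n=2-n+(n-1)^2/n$ and $\sum_kn_k\le K$, we have

$$C\ge1+\frac1K\sum_k\frac{(n_k-1)^2}{n_k},\tag{1}$$

with equality if all capacity is used. Unrestricted sharing gives $n_k=1$ and has price $1$.

The *local policy* forwards nothing and gives $n_k=W_k$. Kantorovich's inequality states that, for positive numbers within a factor $\rho$ of each other, their mean times the mean of their reciprocals is at most

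$$\Phi(\rho)=\frac{(1+\rho)^2}{4\rho}.$$

The local policy therefore costs at most $\Phi(\rho)$.

We can *mix* two policies by giving them fractions $\theta$ and $1-\theta$ of every server's capacity. Their allocations combine linearly, and their numbers of confidants add.

A learning algorithm *conforms* to a class if its disclosures and rates obey the rules of that class. For **det**, these must depend on the speeds alone. In the other classes, decisions made during training may also depend on the data. Let $R_N$ be the infimum, over conforming algorithms with deadline $N$, of the supremum of $\mathbb E F(\hat w)-F(w^*)$ over instances and profiles, where $\hat w$ is the output.

**Theorem 1.** *Fix $K$, $\rho$, and one of the classes above, with price $P$ at this $K$. Then*

$$\lim_{N\to\infty}NR_N=\frac{\sigma^2}{2\mu K}\,P.$$

*The same holds when only constant profiles are allowed, and for the pair policies of Section 4.*

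*Proof.* See Appendix A.

The optimal time to reach error $\epsilon$ is thus $(1+o(1))P\sigma^2/(2\mu K\epsilon)$ as $\epsilon\to0$, so the price is exactly the asymptotic slowdown. The lower-order terms depend on $K$, $\rho$, and the instance parameters.

**Remark 1.** The algorithm behind Theorem 1 aggregates models $O(N^{2/3})$ times, so a fixed delay per aggregation does not affect the limit. If a forwarded sample takes up to $1+\delta$ units of work, our upper bounds grow by a factor of at most $1+\delta$, and our lower bounds remain valid.

## 4 Load Forwarding with Constant Speeds

Constant speeds are known as soon as training starts. Following [1], a *pair policy* splits the servers into disjoint pairs and forwards only within pairs.

**Theorem 2.** *Suppose that speeds are constant.*

*(a) For even $K$, the price of pair policies is at most*

$$\Phi\Big(\frac{1+\rho}2\Big)=\frac{(\rho+3)^2}{8(\rho+1)},$$

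*with equality when $4$ divides $K$.*

*(b) For every $K$, the price of one confidant per dataset is $1$.*

*Proof.* See Appendix B.

Pairs thus reduce the worst-case slowdown only from about $\rho/4$ to about $\rho/8$. Part (b), an application of the alias method, removes the slowdown with the same exposure of each dataset. It lets a server help several others and forward some of its own data in turn.

## 5 Load Forwarding with Time-Varying Speeds

Throughout, $D=d+1$ is the number of servers that may see a dataset, including its owner.

### 5.1 Confidants Fixed in Advance

**Theorem 3.** *For all $d\ge0$ and $\rho\ge1$,*

$$\max\Big\{1,\frac{\rho}{e(2D+1)}\Big\}\le P^{\rm pre}_d(\rho)\le1+\frac\rho D.$$

*Proof.* See Appendix C.

### 5.2 Deterministic Online Choice

**Theorem 4.** *Let $q=\Phi(\rho)/D^2$. Then*

$$1+\frac{\rho}{4D^2}-\frac1D\le P^{\rm det}_d(\rho)\le\min\Big\{(1+\sqrt q)^2,\ (1+q)\big(1+O(D^{-1/3})\big)\Big\},$$

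*with an absolute implied constant. Consequently, as $\rho\to\infty$ and uniformly in $d$,*

$$P^{\rm det}_d(\rho)=(1+o(1))\Big(1+\frac{\rho}{4D^2}\Big).$$

*Proof.* See Appendix D.

The two factors of $D$ have different sources. Online reassignment leaves at most a fraction $1/D$ of the datasets short of work. Each of those datasets then has $D$ servers to itself.

### 5.3 Randomized Online Choice

A *ticket* for dataset $k$ in a time interval is drawn as follows. Choose a uniform time $T$ in the interval. When $T$ arrives, choose server $i$ with probability $s_i(T)/K$. Give the ticket to that server, and name it a confidant of $k$ if $i\ne k$.

Represent the work of each server during the interval by a line segment. A ticket is then a uniform point of the disjoint union of these segments, even though their lengths are unknown in advance. In particular, a ticket is unlikely to fall near the end of a server's work.

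**Theorem 5.** *As $\rho\to\infty$,*

$$\tfrac14\ln\rho-\tfrac14\ln\ln\rho-O(1)\le P^{\rm on}_1(\rho)\le\tfrac14\ln\rho+O(1).$$

*Proof.* See Appendix E.

The logarithm comes from the identity

$$\mathbb E\,\frac1{n_k}=\int_0^\infty\Pr(n_k<z)\,\frac{dz}{z^2}.\tag{2}$$

With one ticket, $\Pr(n_k<z)$ can be of order $z$ down to $z\approx1/\rho$. With two independent tickets it is $O(z^2)$, and the integral is bounded. This leads to the following policy.

> **Algorithm 1: Two-ticket forwarding**
>
> 1. Split the run into two halves.
> 2. In each half, draw one ticket for every dataset, all independently.
> 3. Let each server work for the most recent ticket that it has received in the current half.

**Theorem 6.**

*(a) For every $K$, $\rho$, profile, and dataset $k$, Algorithm 1 satisfies*

$$\mathbb E\,\frac1{n_k}\le\frac{32\ln2-8}{3}<4.73.$$

*(b) For every $\rho$, we have $\limsup_{K\to\infty}P^{\rm on}_2(\rho,K)\le\frac14+2\ln2<1.64$.*

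*(c) For $d\ge2$, with an absolute implied constant,*

$$1+\frac{1}{5\cdot16^d\,d!}\le\sup_\rho P^{\rm on}_d(\rho)\le1+O(e^{-d/48}).$$

*Proof.* See Appendix F.

**Remark 2.** These upper bounds require speeds that do not react to the random choices. If speeds can react to disclosures, the lower-bound argument for Theorem 4 applies to randomized policies as well.

## 6 Numerical Result

Table 2 evaluates the proved bounds. It does not report experiments. The worst cases in its first four rows are attained or approached in arbitrarily large networks.

**Table 2. Worst-case slowdown relative to unrestricted sharing.**

| Policy | $\rho=20$ | $\rho=100$ | $\rho=1000$ |
|---|---|---|---|
| No forwarding | 5.51 | 25.5 | 250.5 |
| Best pairs, constant speeds | 3.15 | 13.1 | 125.6 |
| Two confidants, fixed in advance | ≥ 1.05 | ≥ 5.25 | ≥ 52.5 |
| Two confidants, deterministic | ≥ 1.22 | ≥ 3.44 | ≥ 28.4 |
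| Two confidants, randomized, any $K$ | < 4.73 | < 4.73 | < 4.73 |
| Two confidants, randomized, large $K$ | < 1.64 | < 1.64 | < 1.64 |

Pairs do much better when stragglers are few. The platform of [1] has 17 fast and 3 slow servers, whose fitted per-sample times on MNIST differ by a factor of 5. For these speeds, the cost is $1.408$ without forwarding, $1.056$ with the best pairs, and $1$ under Theorem 2(b).

## 7 Conclusion

We determined how many servers must see each dataset for federated training to stay within a constant factor of unrestricted sharing. Under arbitrary speed variation, the answer is $\Theta(\rho)$ for advance contracts, $\Theta(\sqrt\rho)$ for deterministic online rules, and two for randomized online rules.

The results concern equally weighted, strongly convex objectives at high accuracy, with computation as the bottleneck. We have not determined the exact price of two confidants, and a factor of order $\ln d$ remains between the exponents in Theorem 6(c).

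## References

[1] Y. Xiao, X. Zhang, Y. Li, G. Shi, M. Krunz, D. N. Nguyen, and D. T. Hoang, "Time-sensitive learning for heterogeneous federated edge intelligence," arXiv:2301.10977, 2023.

[2] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," *NeurIPS*, 2023.

[3] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929, 2024.

[4] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

[5] B. Cox, L. Y. Chen, and J. Decouchant, "Aergia: Leveraging heterogeneity in federated learning systems," arXiv:2210.06154, 2022.

[6] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding," arXiv:1612.03301, 2016.

[7] A. Ramamoorthy, R. Meng, and V. S. Girimaji, "Leveraging partial stragglers within gradient coding," arXiv:2405.19509, 2024.

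[8] R. Schlegel, S. Kumar, E. Rosnes, and A. Graell i Amat, "CodedPaddedFL and CodedSecAgg: Straggler mitigation and secure aggregation in federated learning," arXiv:2112.08909, 2021.

[9] B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton, "Making commitments in the face of uncertainty: How to pick a winner almost every time," *STOC*, 1996.

[10] Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal, "Balanced allocations," *SIAM J. Comput.*, vol. 29, 1999.

[11] A. J. Walker, "An efficient method for generating discrete random variables with general distributions," *ACM Trans. Math. Softw.*, vol. 3, 1977.

[12] M. D. Vose, "A linear algorithm for generating random numbers with a given distribution," *IEEE Trans. Softw. Eng.*, vol. 17, 1991.

[13] P. C. Kanellakis and A. A. Shvartsman, "Efficient parallel algorithms can be made robust," *Distrib. Comput.*, vol. 5, 1992.

[14] M. Nuyens and A. Wierman, "The foreground–background queue: A survey," *Perform. Eval.*, vol. 65, 2008.

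[15] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[16] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," *COLT*, 2015.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

## Appendix A: Proof of Theorem 1

**A standard SGD bound.** Let $G$ be $\mu$-strongly convex with minimizer $v$. Suppose that an unbiased estimator of its gradient satisfies $\mathbb E\|g(w)\|^2\le3L^2\|w-v\|^2+B$. Run SGD with steps $\eta_t=2/(\mu(t+\gamma))$, where $\gamma=6L^2/\mu^2$.

Since $3L^2\eta_t\le\mu$, the errors $\Delta_t=\mathbb E\|w_t-v\|^2$ satisfy $\Delta_{t+1}\le(1-\mu\eta_t)\Delta_t+\eta_t^2B$. Induction gives

$$\Delta_m\le\frac{\max\{\gamma\Delta_0,\,4B/\mu^2\}}{m+\gamma}.\tag{3}$$

**Upper bound.** Let $m=\lceil N^{2/3}\rceil$ and $N'=N-\rho(3m+K)$. Choose a policy whose worst-case expected cost is at most $P+1/N$.

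*Stage 1, of duration $\rho m$.* Run $m$ synchronous SGD steps from $0$, with each server using its own data. By (3), the result $u$ satisfies $\mathbb E\|u-w^*\|^2=O(1/m)$.

*Stage 2, of duration $\rho K+N'$.* All gradients in this stage use fresh samples and are evaluated at $u$. Each owner first computes $K$ gradients. We then run the policy on the remaining interval, rescaled to $[0,1]$.

Rounding loses less than one evaluation per server and dataset, so dataset $k$ supplies $N_k\ge N'n_k$ gradients. These counts are independent of the samples. Let $\hat g$ be the average of the $K$ sample means, and put $\xi=\hat g-\nabla F(u)$. Then

$$\mathbb E\|\xi\|^2\le\frac{\sigma^2}{K^2}\,\mathbb E\sum_k\frac1{N_k}\le\frac{\sigma^2(P+1/N)}{KN'}.$$

*Stage 3, of duration $2\rho m$.* Run $m$ synchronous steps from $u$, using a fresh local sample $x_k$ at each server in each step and the estimator

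$$g(w)=\hat g+\frac1K\sum_k\big[\nabla l_k(w;x_k)-\nabla l_k(u;x_k)\big].$$

Condition on the first two stages. This estimator is unbiased for the gradient of $G(w)=F(w)+\langle\xi,w\rangle$. The minimizer $v$ of $G$ satisfies $\nabla F(v)=-\xi$, so $\|v-w^*\|\le\|\xi\|/\mu$. Moreover,

$$\mathbb E\|g(w)\|^2\le L^2\|w-v\|^2+L^2\|w-u\|^2\le3L^2\|w-v\|^2+2L^2\|u-v\|^2.$$

Applying (3) and removing the conditioning gives $\mathbb E\|\hat w-v\|^2=O(\mathbb E\|u-v\|^2/m)=O(m^{-2})$.

Strong convexity gives $F(\hat w)-F(w^*)\le\|\nabla F(\hat w)\|^2/(2\mu)$, and smoothness gives $\|\nabla F(\hat w)\|\le\|\xi\|+L\|\hat w-v\|$. Hence

$$R_N\le\frac1{2\mu}\left(\sqrt{\frac{\sigma^2(P+1/N)}{KN'}}+O(1/m)\right)^2=(1+o(1))\frac{\sigma^2P}{2\mu KN}.$$

**Lower bound.** In dimension one, take $l_k(w;x)=\frac\mu2(w-x)^2$ and $\mathcal D_k=\mathcal N(y_k,\sigma^2/\mu^2)$. The excess loss is $\frac\mu2(\hat w-\bar y)^2$, where $\bar y$ is the mean of the $y_k$. This is an instance whenever $|\bar y|\le1$, so we may assume that the algorithm outputs a point of $[-1,1]$.

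Draw the $y_k$ independently from $\mathcal N(0,\sigma^2/(\mu^2\nu))$, with $\nu=\sqrt N$. The algorithm observes $N_k\le Nn_k$ distinct samples of dataset $k$. Its decisions depend on the $y_k$ only through observed samples. The posterior is therefore a product of Gaussians with variances $\sigma^2/(\mu^2(N_k+\nu))$, and the Bayes risk is at least

$$\frac{\sigma^2}{2\mu K^2N}\,\mathbb E\sum_k\frac1{n_k+\nu/N}.\tag{4}$$

Treating the $y_k$ and the samples as random bits turns the algorithm's schedule into a policy of the given class. Mix in the local policy with weight $\theta$, where $\theta/(1-\theta)=\rho\nu/N$. The mixed policy allocates at least $(1-\theta)(n_k+\nu/N)$ to dataset $k$, and it has expected cost at least $P-1/N$ on some profile. On that profile, (4) is at least

$$\frac{\sigma^2(1-\theta)(P-1/N)}{2\mu KN}.$$

The event $|\bar y|>1$ contributes at most $2\mu\,\mathbb E[\bar y^2\mathbf 1_{|\bar y|>1}]=e^{-\Omega(\sqrt N)}$ to the Bayes risk. Removing this contribution and noting that $\theta\to0$ proves the bound. Both directions apply unchanged to constant profiles and to pair policies. ∎

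## Appendix B: Proof of Theorem 2

**(a)** Rescale the speeds to lie in $[1,\rho]$, and let $M$ be a median. Pair each server in the slower half with one in the faster half. Split each pair's capacity equally between its two datasets.

The resulting rates lie in $[(1+M)/2,(M+\rho)/2]$. Their ratio is at most $(M+\rho)/(1+M)\le(1+\rho)/2$, so Kantorovich's inequality gives the upper bound.

For the lower bound, give $K/4$ servers speed $\rho a$ and the rest speed $a$, with $a$ chosen so that the mean speed is $1$. Every pairing contains $K/4$ pairs of slow servers. The $K/2$ datasets in these pairs have average capacity $a$, and the other datasets have average capacity $a(1+\rho)/2$. By convexity of $1/n$, the cost is at least the mean of the reciprocals of these two numbers, which is $\Phi((1+\rho)/2)$.

**(b)** Maintain a set of servers whose own datasets are unserved and whose unused capacities $c_i\ge0$ have mean $1$. Initially it contains all servers.

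While it has at least two members, choose distinct members $i,j$ with $c_i\le1\le c_j$. Give dataset $i$ the remaining capacity of server $i$, together with $1-c_i$ from server $j$. Removing $i$ preserves the invariant. The last server has capacity $1$ for its own dataset. Thus every $n_k$ equals $1$, and each dataset has at most one confidant. ∎

## Appendix C: Proof of Theorem 3

**Upper bound.** If $K\le D$, share everything. Otherwise, arrange the servers uniformly at random around a circle, and show each dataset to the next $d$ servers. Each server divides its capacity equally among the $D$ datasets that it sees.

The allocation $n$ at a fixed position of the circle is the mean of $D$ of the $W_i$, sampled without replacement. Hence $\mathbb En=1$, $n\ge\min_iW_i$, and

$$\operatorname{Var}n\le\frac1{DK}\sum_iW_i^2\le\frac{\max_iW_i}{D}.$$

Equality holds in (1), so $\mathbb EC\le1+\rho/D$.

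**Lower bound.** Let $\varphi=1/(2D+1)$, and let $K\to\infty$ with $\varphi K$ an integer. Give a uniformly random set of $\varphi K$ servers the constant speed $\rho a$ and the others speed $a$, where

$$a=\frac1{1+(\rho-1)\varphi}\le\frac1{\rho\varphi}.\tag{5}$$

Let $X$ be the fraction of datasets whose owner and confidants are all slow. The confidants are independent of the fast set, so $\mathbb EX\ge(1-\varphi)^D-o(1)$.

These datasets share at most $Ka$ work, so $C\ge X^2/a$ by Cauchy–Schwarz. Therefore

$$\mathbb EC\ge\rho\varphi(1-\varphi)^{2D}-o(1)\ge\frac{\rho\varphi}{e}-o(1).$$

For each policy, some fixed profile attains at least this average. ∎

## Appendix D: Proof of Theorem 4

**Lower bound.** Let $2D$ divide $K$, and fix a set $S$ of $K/(2D)$ datasets. We construct a profile by simulating the policy in time steps of length $\tau$.

At the start of each step, choose $K/2$ servers that include the owners of $S$ and all their previously named confidants. Give these servers speed $a=2/(1+\rho)$ and the others speed $\rho a$.

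A confidant is slow after the step in which it is named. Thus $n_k\le Da+d\rho\tau$ for $k\in S$. Using $(n-1)^2/n\ge1/n-2$ in (1) and letting $\tau\to0$, we obtain

$$P^{\rm det}_d(\rho)\ge1+\frac1{2D}\Big(\frac{1+\rho}{2D}-2\Big)\ge1+\frac\rho{4D^2}-\frac1D.$$

**A filling procedure.** In $\mathrm{Fill}(Q,D)$, every server starts on its own dataset. A dataset is finished when it has received $Q$ work from the procedure. Its servers then move, one at a time, to unfinished datasets that have fewer than $D$ servers, with ties broken by index. The procedure stops when a server has nowhere to move.

Servers leave only finished datasets, so at most $D$ servers see any dataset. No supplied capacity is wasted before the stop, so the procedure stops by the time the total supplied capacity reaches $KQ$. At that point, the unfinished datasets have disjoint teams of exactly $D$ servers. In particular, there are at most $K/D$ of them.

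**First upper bound.** Run $\mathrm{Fill}(\eta,D)$, which stops by time $\eta$. During $[\eta,1]$, let each remaining team work on its dataset.

The numbers $W_i'=\int_\eta^1s_i$ have mean $1-\eta$ and lie within a factor $\rho$ of each other. The harmonic–arithmetic mean inequality and Kantorovich's inequality give

$$\frac1K\sum_{\text{teams }H}\frac1{\sum_{i\in H}W_i'}\le\frac1{KD^2}\sum_i\frac1{W_i'}\le\frac{\Phi(\rho)}{D^2(1-\eta)}.\tag{6}$$

Hence $C\le1/\eta+q/(1-\eta)$. Taking $\eta=1/(1+\sqrt q)$ gives $(1+\sqrt q)^2$.

**Second upper bound.** The first bound covers bounded $D$, so assume that $D$ is large. Put

$$\eta=D^{-1/3},\qquad D_2=\lceil D^{2/3}\rceil,\qquad D_1=D-D_2,\qquad Q=1-\eta-1/D_1.$$

Use the preceding policy with team size $D_1$, but release each team once it has supplied one unit of work after time $\eta$. The capacity left unused in $[\eta,1]$ totals at least $KQ$. Run $\mathrm{Fill}(Q,D_2)$ on this capacity. At most $D_1+D_2=D$ servers see any dataset.

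There are three contributions to $C$.

- Datasets unfinished in the first procedure contribute at most $1/D_1+\Phi(\rho)/(D_1^2(1-\eta))$, by (6).
- Datasets finished in both procedures contribute at most $1/Q$.
- The remaining datasets contribute at most $1/(D_2\eta)$.

Their sum is $(1+q)(1+O(D^{-1/3}))$.

**Uniform asymptotics.** Use the first upper bound when $D\le\rho^{1/4}$, where $q\to\infty$, and the second otherwise. In the lower bound, the term $1/D$ is negligible because $1+\rho/(4D^2)\ge\sqrt\rho/D$. ∎

## Appendix E: Proof of Theorem 5

### E.1 Upper Bound

Each dataset draws one independent ticket in $[0,1]$. It also has a *home ticket* at position $0$ of its owner's work segment. Each server divides its capacity equally among those of its tickets that have received the least service so far.

**Lemma 1.** *Suppose that a ticket at position $u$ on server $i$ ends with service below $z$. Then, for some $u'\le u$,*

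$$W_i-u'\le z\cdot\#\{\text{tickets on server }i\text{ in }[u',W_i]\}.$$

*Proof.* Call a position busy if the server then holds a ticket with service below $z$. All of $[u,W_i]$ is busy. Let $[u',W_i]$ be the maximal busy interval containing it.

Only tickets with service below $z$ are served in this interval. By maximality, tickets placed before $u'$ have already reached $z$, so they receive nothing in it. Each ticket placed in the interval absorbs at most $z$, and the server never idles. ∎

Fix $z\le1/4$, and call server $i$ *short* if $W_i<4z$. Let $x(z)$ be the fraction of short servers, and put $y(z)=\frac1K\sum_{i\text{ short}}W_i\le4z$. If $n_k<z$, then Lemma 1 applies to both tickets of dataset $k$.

*The home ticket.* Let $J_k$ count the random tickets of other datasets on server $k$, so that $\mathbb EJ_k\le W_k$. The lemma implies the event $B_k=\{W_k\le z(2+J_k)\}$.

If server $k$ is not short, this event requires $J_k\ge W_k/(2z)$, which has probability at most $2z$ by Markov's inequality. Thus $\frac1K\sum_k\Pr(B_k)\le x(z)+2z$.

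*The random ticket.* Let $j\ge1$ be the number of random tickets in the interval given by the lemma.

If $j=1$, then either $u'=0$ and $W_i\le2z$, or the ticket is within $z$ of the end of its segment. Both cases imply the event $A_k$ that the ticket lies on a short server or in the last $z$ units of another server. We have $\Pr(A_k)=z(1-x(z))+y(z)$. Moreover, $A_k$ depends only on this ticket, so it is independent of $B_k$.

If $j\ge2$, this ticket and $j-1$ other random tickets lie in the last $(j+1)z$ units of one server. The total probability of these cases is at most

$$\sum_{j\ge2}(j+1)z\binom{K-1}{j-1}\Big(\frac{(j+1)z}{K}\Big)^{j-1}\le\sum_{j\ge2}\frac{((j+1)z)^j}{(j-1)!}\le\sum_{j\ge2}ej(ez)^j=O(z^2).$$

Combining the cases gives

$$\frac1K\sum_k\Pr(n_k<z)\le z\,x(z)(1-x(z))+y(z)+O(z^2).$$

Insert this bound into (2). The first term is at most $z/4$ and vanishes for $z\le1/(4\rho)$, so it contributes at most $\frac14\ln\rho$. The second contributes at most

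$$\frac1K\sum_iW_i\int_{W_i/4}^\infty\frac{dz}{z^2}=4.$$

The third term and the range $z>1/4$ contribute $O(1)$.

### E.2 Lower Bound

We use a random profile in which no server's past reveals how much longer it will stay fast.

**Lemma 2.** *Fix $\rho>1$, $d\ge1$, and a rational $\varphi\in(0,1/4)$. Let $\lambda=\frac12-2\varphi$, and let $a$ be as in (5). Let $K$ be even with $\varphi K$ an integer. There are a random profile, an event $\mathcal E$ of probability at most $1/(\varphi^2K)$, and a set of $K/2$ datasets with the following property. Under any policy with at most $d$ confidants, each of these datasets satisfies*

$$n_k\le(d+1)a+E_1+\dots+E_d\quad\text{outside }\mathcal E,$$

*where $E_1,\dots,E_d$, which depend on $k$, are independent exponential variables of rate $\lambda$.*

*Proof.* At all times, exactly $\varphi K$ servers have the fast speed $\rho a$, and the others have speed $a$. Half of the servers are always slow, and we consider their datasets.

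The other half form a pool. Each pool server has an independent exponential budget of rate $\lambda$, and $\varphi K$ of them start fast. When the work that a server has done while fast reaches its budget, it becomes slow forever. An unused pool server then becomes fast in its place. If none is left, all speeds are frozen instead. Let $\mathcal E$ be the event that this happens by time $1$.

Until then, budgets expire according to a Poisson process of rate $\lambda\rho a\varphi K\le\lambda K$. There are $(\lambda+\varphi)K$ replacements available. Chebyshev's inequality gives $\Pr(\mathcal E)\le1/(\varphi^2K)$.

When dataset $k$ names its $j$th confidant, let $E_j$ be that server's unspent budget. If the server has no unspent budget, or the speeds are already frozen, or no $j$th confidant is ever named, let $E_j$ be a fresh exponential variable.

Given the history at a naming time before freezing, the unspent budgets of all unexpired pool servers are independent exponentials of rate $\lambda$, by memorylessness. The variables $E_1,\dots,E_{j-1}$ are determined by that history, the unspent budgets of other servers, and fresh variables. Hence the $E_j$ are independent and have the stated law.

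Outside $\mathcal E$, the owner supplies at most $a$ work to dataset $k$, and the $j$th confidant supplies at most $a+E_j$. ∎

Apply Lemma 2 with $d=1$ and let $K\to\infty$. Since $1/(2a+E_1)$ is bounded, the event $\mathcal E$ contributes nothing in the limit. Using $e^{-\lambda z}\ge1-\lambda z$ and (5), we obtain

$$P^{\rm on}_1(\rho)\ge\frac12\int_0^1\frac{\lambda e^{-\lambda z}}{2a+z}\,dz\ge\frac\lambda2\ln\frac1{2a}-\frac{\lambda^2}2\ge\Big(\frac14-\varphi\Big)\ln\frac{\rho\varphi}2-\frac18.$$

For large $\rho$, the choice $\varphi=1/\lceil\ln\rho\rceil$ gives the stated bound. ∎

## Appendix F: Proof of Theorem 6

**(a)** In either half of the run, the work segments have total length $K/2$. Let $Z$ be the service received by a given ticket, and let $z\le1/2$.

With probability at least $1-2z$, the ticket lies more than $z$ from the end of its segment. Given such a position, a union bound shows that the next $z$ units contain no other ticket with probability at least $1-2z$. Hence $\Pr(2Z>y)\ge(1-y)^2$ for $y\in[0,1]$.

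Thus $2Z$ stochastically dominates the law with density $2(1-y)$ on $[0,1]$. The two halves are independent, so

$$\mathbb E\frac1{n_k}\le8\int_0^1\!\!\int_0^1\frac{(1-x)(1-y)}{x+y}\,dx\,dy=8\Big(2\ln2-1+\tfrac23(1-\ln2)\Big)=\frac{32\ln2-8}3.$$

**(b)** Each server $i$ draws an independent uniform offset $U_i\in[0,1/2)$. It opens *slots* at the work positions $U_i+j/2$, for $j\ge0$. A slot lasts for $1/2$ unit of work, or until the deadline if that comes first.

Shuffle a deck containing two cards for each dataset. Deal the cards to the first $2K$ slots in order of opening, and let each slot work for its card. Undealt cards are regarded as occupying slots of size zero.

For $z\in[0,1/2]$, let $M(z)$ count all opened slots of size at least $z$. The contribution of server $i$ has mean $2(W_i-z)_+$ and takes at most two consecutive values. Therefore

$$\mathbb EM(0)=2K,\qquad\mathbb EM(z)\ge2K(1-z),\qquad\operatorname{Var}M(z)\le K/4.$$

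At least $M(z)-(M(0)-2K)_+$ cards receive service $z$ or more. By Chebyshev's inequality, their fraction is at least $1-z-o(1)$ with probability $1-o(1)$, uniformly over profiles.

Given the offsets, the two cards of a dataset occupy a uniformly random pair of deck positions. This pair is within total variation $1/(2K)$ of two independent draws. Round the slot sizes down to a finite grid, let $K\to\infty$, and then refine the grid. For every bounded, continuous, nonincreasing $f$, this gives

$$\limsup_{K\to\infty}\ \sup_s\ \mathbb Ef(n_k)\le\mathbb Ef(Y_1+Y_2),$$

where $Y_1,Y_2$ are independent copies of $\min\{U,1/2\}$, with $U$ uniform on $[0,1]$.

Mix in the local policy with weight $\theta$, and take $f(v)=1/((1-\theta)v+\theta/\rho)$. Letting $\theta\to0$ bounds the limiting price by

$$\mathbb E\frac1{Y_1+Y_2}=2\Big(\frac14\cdot\frac12+\frac12\ln2+\frac14\cdot2\ln2\Big)=\frac14+2\ln2.$$

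**(c), lower bound.** Apply Lemma 2 with $\varphi=1/8$, $\lambda=1/4$, and $\rho\ge32(d+1)$, so that $(d+1)a\le1/4$. We have

$$\Pr(E_1+\dots+E_d\le1/4)=\Pr(\mathrm{Poisson}(1/16)\ge d)\ge\frac{e^{-1/16}}{16^d\,d!}.$$

On this event, and outside $\mathcal E$, we have $n_k\le1/2$ and hence $(n_k-1)^2/n_k\ge1/2$. This applies to half of the datasets. Letting $K\to\infty$ in (1) and using $e^{-1/16}/4>1/5$ gives the bound.

**(c), upper bound.** By (a), we may assume that $d$ is large. Let $J=\lfloor(d-2)/24\rfloor$. We first describe a process with $J$ phases that ignores the limit on confidants.

Put $\ell_j=1-2^{-j}$ and $h_j=2^{-j}/8$. At the start of phase $j$, a dataset that has received work $v$ so far gets $a_j=\lfloor(\ell_j-v)/h_j\rfloor$ cards. All cards are shuffled into one deck. Each server repeatedly takes the top card and does $h_j$ work for it, with ties broken by index. The phase ends when a server finds the deck empty, and unfinished cards are then abandoned.

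By induction, no dataset exceeds level $\ell_j$ in phase $j$. It follows that $a_j\ge8$ for every dataset. Since no server idles, all phases end by time $\ell_J<1$.

Fix a dataset, and let $b_j$ be the number of its cards abandoned in phase $j$. After that phase, its work is within $(b_j+1)h_j$ of $\ell_j$. Thus

$$a_1=8,\qquad a_{j+1}\le10+2b_j.\tag{7}$$

The deck has at least $8K$ cards, of which at most $K$ are abandoned. All cards in a phase require the same work, so the positions of the abandoned cards do not depend on the shuffle. Given the past, $b_j$ is therefore hypergeometric, with $a_j$ draws and success fraction at most $1/8$.

The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement [17, Theorem 4]. Hence

$$\mathbb E[e^{b_j}\mid\text{past}]\le\Big(1+\frac{e-1}8\Big)^{a_j}\le e^{a_j/4}.$$

It follows that $\mathbb E\exp\big(\sum_{j\le J}(b_j-a_j/4)\big)\le1$. Let $A=\sum_{j\le J}a_j$. By (7), the exponent is at least $A/4-5J$. Markov's inequality now gives

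$$\Pr(A>24J)\le e^{-J}.$$

The actual policy simulates this process but honors only the first $24J$ cards of each dataset. A server that draws a later card waits for as long as it would have worked on that card. If $A\le24J$, the dataset receives all of its simulated work, which is at least

$$\ell_J-(24J+1)h_J\ge1-(3J+2)2^{-J}.$$

Finally, mix in an independent copy of Algorithm 1 with weight $\theta=e^{-J/2}$. The resulting policy uses at most $24J+2\le d$ confidants per dataset. By (a), it satisfies

$$\mathbb E\frac1{n_k}\le\frac1{(1-\theta)\big(1-(3J+2)2^{-J}\big)}+\frac{5e^{-J}}{\theta}=1+O(e^{-J/2})=1+O(e^{-d/48}).\qquad∎$$
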